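\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arccosh}{arccosh}
\DeclareMathOperator{\Log}{Log}
\newcommand{\err}{\mathrm{err}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\RPC}{\textsc{RPCholesky}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Sharp iteration counts for greedy and uniform preconditioning in kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy and uniform pivoting can leave a large condition number on kernel ridge regression problems that randomly pivoted Cholesky preconditions well.
We determine what this costs in conjugate gradient iterations.
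Over the $N\times N$ problems covered by the \RPC{} guarantee at rank $c\sqrt N$, the worst-case count has order $\sqrt N/\log N$ for uniform pivoting, $N^{1/6}$ for greedy pivoting, and $\sqrt{\log N}$ for greedy followed by uniform pivoting.
We find the leading constant in each case.
The main tool is a general inequality for conjugate gradient: in the classical Chebyshev bound at step $t$, the midpoint of the spectrum can be replaced by the mean of the $t$ largest eigenvalues.
\end{abstract}

\section{Motivation}

Kernel ridge regression (KRR) with $N$ data points leads to a dense linear system, which is often solved by conjugate gradient (CG) with a partial Cholesky preconditioner.
D\'iaz, Epperly, Frangella, Tropp, and Webber \cite{DEFTW} proved that \RPC{} pivoting needs only a bounded number of iterations under an eigenvalue-decay condition.
They also exhibited matrices on which the two most popular alternatives, greedy and uniform pivoting, fail for opposite reasons.

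Those matrices have a large preconditioned condition number, yet CG solves them in a few iterations even with no preconditioner (Section~\ref{sec:background}).
So how many iterations can greedy and uniform pivoting really require?
And if their weaknesses are opposite, does each repair the other?

We answer both questions, including the leading constants (Theorem~\ref{thm:worst}).
In the worst case, uniform pivoting is no better than omitting the preconditioner.
Greedy pivoting does have a guarantee: at rank $r$ it needs $O((N/r)^{1/3})$ iterations under the hypothesis used for \RPC{} (Theorem~\ref{thm:greedy}).
Adding uniform pivots removes the remaining power of $N$ once $r$ has order $\sqrt N$ (Theorem~\ref{thm:mixed}).
The greedy analysis rests on a CG bound that applies to every positive-definite system (Theorem~\ref{thm:cg}).

\subsection{Notation}

Matrices are real, $A^*$ is the transpose, and $\|\cdot\|$ is the spectral norm.
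Eigenvalues $\lambda_i(\cdot)$ are listed in decreasing order, psd means positive semidefinite, and $\|z\|_M=(z^*Mz)^{1/2}$.
The Chebyshev polynomial $T_t$ satisfies $T_t(\cosh u)=\cosh(tu)$.
For a tolerance $\varepsilon\in(0,1)$ we write
\[
a=\arccosh(1/\varepsilon)\le\log(2/\varepsilon).
\]
The relation $f\sim g$ means $f/g\to1$.
All statements concern exact arithmetic.

\section{Algorithms and guarantees}

This section defines the pivot rules and states the results. The proofs are in Section~\ref{sec:theory}.

\subsection{Nystr\"om preconditioning}

The full-data KRR system is $M\beta=y$, where $M=A+\mu I$, the kernel matrix $A\in\mathbb R^{N\times N}$ is psd and nonzero, and $\mu>0$.
Partial Cholesky starts from the residual $R=A$.
A step with pivot $i$ performs the update
\[
R\leftarrow R-R(:,i)R(i,:)/R_{ii},
\]
or does nothing if $R_{ii}=0$.
The final residual defines the Nystr\"om approximation $\widehat A=A-R$ and the preconditioner $P=\widehat A+\mu I$.
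With $r$ pivots, preparing $P$ costs $O(Nr^2)$ operations, and each CG iteration costs $O(N^2)$.
We compare four rules.
\begin{itemize}
\item \emph{Uniform:} draw the pivots independently and uniformly from $\{1,\dots,N\}$.
\item \emph{Greedy:} take the smallest index that maximizes $R_{ii}$.
\item \emph{Mixed:} take $r$ greedy steps and then $s$ uniform steps.
\item \RPC: draw $i$ with probability $R_{ii}/\tr R$.
\end{itemize}
The comparison takes place on the problems covered by \cite[Thm.~1]{DEFTW}.

\begin{definition}[Admissible problem]
The tail rank $\rank_\mu(A)$ is the least $\rho\ge0$ for which $\sum_{i>\rho}\lambda_i(A)\le\mu$.
The pair $(A,\mu)$ is \emph{$r$-admissible} if
\[
\rank_\mu(A)\,\bigl(1+\log(\tr A/\mu)\bigr)\le r.
\]
\end{definition}

Let $\beta^{(t)}$ be the preconditioned CG iterate, started from zero.
As in \cite{DEFTW}, we ask a preconditioner to serve all right-hand sides, so we study
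\[
\err_t=\max_{y\ne0}\frac{\|\beta^{(t)}-\beta\|_M}{\|\beta\|_M}.
\]
Write the eigenvalues of $P^{-1/2}MP^{-1/2}=I+P^{-1/2}RP^{-1/2}$ as $1+\theta_1\ge\dots\ge1+\theta_N$.
Since $P\succeq\mu I$ and $0\preceq R\preceq A$,
\begin{equation}\label{eq:theta}
0\le\theta_i\le\lambda_i(R)/\mu\le\lambda_i(A)/\mu.
\end{equation}

\subsection{A trace bound for conjugate gradient}

The first result does not use the Nystr\"om structure.

\begin{theorem}[Chebyshev bound from the trace]\label{thm:cg}
Let $M$ and $P$ be positive definite, and suppose $P^{-1/2}MP^{-1/2}$ has eigenvalues $1+\theta_1\ge\dots\ge1+\theta_N\ge1$.
Fix $1\le t<N$ and $\tau>0$.
If $\theta_1+\dots+\theta_t\le\tau$, then
\[
\err_t\le\frac1{T_t(1+t/\tau)}.
\]
Conversely, there is a system with $\theta_1+\dots+\theta_N=\tau$ and $\err_t=1/T_t\bigl(1+(t+1)/\tau\bigr)$.
\end{theorem}

After rescaling, the bound reads $\err_t\le1/T_t\bigl(\bar\lambda/(\bar\lambda-\lambda_{\min})\bigr)$, where $\bar\lambda$ is the mean of the $t$ largest preconditioned eigenvalues.
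The classical bound is the same expression with $(\lambda_{\max}+\lambda_{\min})/2$ in place of $\bar\lambda$.

The theorem gives $\err_t\le\varepsilon$ whenever $t/\tau\ge\cosh(a/t)-1$.
We have $\cosh u-1\le u^2$ on $[0,1]$ and $\cosh u-1\sim u^2/2$ at zero.
Hence either of the following conditions suffices:
\begin{equation}\label{eq:count}
t\ge\max\{a,(a^2\tau)^{1/3}\},
\qquad\text{or}\qquad
t\ge(1+o(1))(a^2\tau/2)^{1/3}\ \text{ as }\tau\to\infty.
\end{equation}

By \eqref{eq:theta}, any Nystr\"om preconditioner allows $\tau=\tr R/\mu$, a number that is known before the first iteration.
For example, $r$ steps of \RPC{} on an $r$-admissible problem give $\mathbb E\tr R\le2\mu$ \cite[proof of Thm.~1]{DEFTW}.
By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}\label{eq:rpc}
\err_t\le1/T_t(1+\delta t/2)\qquad\text{for all }t\ge1.
\end{equation}
This rate is superlinear, and it reduces the factor $\delta^{-1/2}$ in the iteration count of \cite{DEFTW} to $\delta^{-1/3}$.

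\subsection{Greedy preconditioning}

A \emph{deterministic pivot rule} chooses each pivot as a function of $\mu$, the diagonal of $A$, and the columns already selected.
Greedy pivoting is such a rule, and it is nearly the best one.

\begin{theorem}[Greedy preconditioning]\label{thm:greedy}
Let $1\le r<N$.
\begin{enumerate}
\item[(a)] On every $r$-admissible problem, $r$ greedy steps give
\[
\err_t\le1\Big/T_t\Bigl(1+\frac{t\,r}{(1+\e)(N-r)}\Bigr)\qquad\text{for all }t\ge1.
\]
In particular, $\err_t\le\varepsilon$ once $t\ge\max\{a,\,1.6\,(a^2N/r)^{1/3}\}$.
\item[(b)] Suppose $1\le t<N-r$ and $t(1+\log(N/r))\le r$.
For every deterministic pivot rule with $r$ steps, there is an $r$-admissible problem with unit diagonal and tail rank at most $t$ on which
\[
\err_t\ge1\Big/T_t\Bigl(1+\frac{(t+1)\,r}{N-r}\Bigr).
\]
\end{enumerate}
\end{theorem}

Thus greedy preconditioning at rank $c\sqrt N$ solves every admissible problem to fixed accuracy in $O(N^{13/6})$ operations.
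Raising the rank to $N^{4/7}$ lowers the cost to $O(N^{15/7})$.

\subsection{Mixed preconditioning}

Greedy steps make every diagonal entry of the residual small.
A large residual eigenvalue must then be spread over many indices, and uniform steps are likely to find one of them.

\begin{theorem}[Mixed preconditioning]\label{thm:mixed}
Fix $\delta\in(0,1)$.
On every $r$-admissible problem, $r$ greedy steps followed by $s\ge1$ uniform steps give the condition number bound
\[
\kappa\bigl(P^{-1/2}MP^{-1/2}\bigr)\le1+(1+\e)\,\frac{N}{rs}\,\log\frac{\e s}{\delta}
\]
with probability at least $1-\delta$.
\end{theorem}

The two budgets enter through their product, so $r$ and $s$ of order $\sqrt N$ leave only a logarithm.

\subsection{Worst-case iteration counts}

For a pivot rule, let $t_\star$ be the least $t$ such that $\mathbb P\{\err_t\le\varepsilon\}\ge1-\delta$ on every $r$-admissible problem of size $N$.

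\begin{theorem}[Exact asymptotics]\label{thm:worst}
Fix $\varepsilon,\delta\in(0,1)$ and $c>0$, and set $r=\lceil c\sqrt N\rceil$. As $N\to\infty$:
\begin{enumerate}
\item[(a)] With $r$ uniform pivots, or with no pivots, $t_\star\sim\dfrac{r}{3\log r}$.
\item[(b)] With $r$ greedy pivots, $t_\star\sim\Bigl(\dfrac{a^2N}{2r}\Bigr)^{1/3}$. No deterministic pivot rule with $r$ steps has an asymptotically smaller $t_\star$.
\item[(c)] With the mixed rule and $s=r$, $t_\star\sim\dfrac{a\sqrt{N\log r}}{2r}$.
\end{enumerate}
If $A$ is required to have unit diagonal, (b) and (c) are unchanged, and $t_\star=\Theta(r/\log r)$ in (a).
\end{theorem}

For \RPC{}, $t_\star=O(1)$ by \cite{DEFTW} or \eqref{eq:rpc}. The four rules therefore have four different orders of growth.

\section{Background and comparisons with other analyses}\label{sec:background}

We first collect the standard facts used in the proofs and then discuss related results.

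\paragraph{Preconditioned conjugate gradient}
Greenbaum \cite{Gre79} showed that the usual polynomial bound is attained:
\begin{equation}\label{eq:minmax}
\err_t=\min_{\deg p\le t,\ p(0)=1}\ \max_i|p(1+\theta_i)|.
\end{equation}
Suppose there are more than $t$ distinct eigenvalues.
By the alternation theorem \cite[Ch.~3]{Che66}, $p$ is optimal exactly when it attains its maximum modulus with alternating signs at $t+1$ of them.
For $L>0$, define the Chebyshev points
\begin{equation}\label{eq:nodes}
\zeta_j=L\sin^2\frac{j\pi}{2t}\quad(0\le j\le t),\qquad\text{so that}\quad\sum_{j=0}^t\zeta_j=\frac{(t+1)L}2.
\end{equation}
The polynomial $T_t(1-2(x-1)/L)$ is bounded by one on $[1,1+L]$ and equals $(-1)^j$ at $1+\zeta_j$. Consequently,
\begin{align}
\err_t&\le1/T_t(1+2/L)&&\text{if }\theta_1\le L,\label{eq:upper}\\
\err_t&\ge1/T_t(1+2/L)&&\text{if every $\zeta_j$ occurs among the $\theta_i$.}\label{eq:lower}
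\end{align}
To evaluate these bounds we use $\arccosh(1+u)\le\sqrt{2u}$, which is asymptotically exact as $u\to0$.

\paragraph{Earlier failure examples}
Let $\rho=\rank_\mu(A)$. Then $\theta_{\rho+1}\le1$ by \eqref{eq:theta}.
Taking $p(x)=(1-2x/3)^k\prod_{i\le\rho}(1-x/(1+\theta_i))$ in \eqref{eq:minmax} gives
\begin{equation}\label{eq:deflate}
\err_{\rho+k}\le3^{-k}\qquad\text{for any set of pivots, including the empty set.}
\end{equation}
Both failure examples in \cite[\S3.1]{DEFTW} have $\rho\le2$, so neither is hard for CG.
The lower bounds of Chen, Epperly, Tropp, and Webber \cite{CETW} for these rules concern the trace error, which does not determine the iteration count either.
Our examples borrow the isolated decoy points of \cite{DEFTW} and hide a full Chebyshev spectrum behind them.

\paragraph{Other bounds involving the trace}
Winther's superlinear estimate \cite{Win80} has the form $(C\tau/t)^t$, so it is informative only when $t$ has order $\tau$ or more.
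Kaporin's trace--determinant bound \cite{Kap94}, recently applied to Cholesky preconditioners in \cite{KW26}, has the same limitation on our greedy examples.
The cube root is due to Spielman and Woo \cite{SW09}, who used the outlier estimate of Axelsson and Lindskog \cite{AL86} to obtain $O(\tau^{1/3}\log(1/\varepsilon))$ iterations.
Liu et al.\ \cite{LZX23} showed that this exponent is optimal for gradient methods.

The outlier argument removes $j$ eigenvalues and applies \eqref{eq:upper} with $L=\tau/j$.
With the best $j$, its asymptotic count is $3/2$ times the one in \eqref{eq:count}.
It would therefore give the order of the upper bound in Theorem~\ref{thm:worst}(b), but not the constant.
To our knowledge, Theorem~\ref{thm:cg} is new.
Its proof adapts a device of Deift and Simon \cite{DS83}, who used the fact that the hyperbolic cosine of a complex Lyapunov exponent maps a half-plane into a half-plane.

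\paragraph{Analyses of pivot rules}
Our estimate of the greedy diagonal is a tail-rank version of the determinant argument of DeVore, Petrova, and Wojtaszczyk \cite{DPW13}.
Spectral bounds for uniform sampling are usually derived from matrix concentration \cite{Bac13,MM17}.
We use a direct argument because we need the sharp constant.
Steinerberger \cite{Ste24} proposed alternating greedy and uniform pivots.
We know of no earlier preconditioning guarantee for such a combination, and our proof also covers the alternating order.
Finally, Epperly \cite{Epp26} has shown that $O(d_{\rm eff}\log d_{\rm eff})$ steps of \RPC{} control the condition number, where $d_{\rm eff}=\tr(AM^{-1})$.
That result enlarges the class of problems known to be easy for \RPC{}, whereas we fix the class and vary the rule.

\section{Case study}

Table~\ref{tab:bounds} evaluates the guarantees for the problem sizes considered in \cite{DEFTW}, at the default rank recommended there.
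Throughout this range, the deterministic bound for greedy pivoting is below the bound that \cite{DEFTW} gives for \RPC{} at $95\%$ confidence.
The entries are upper bounds rather than measurements, so they do not rank the methods on a particular data set.

\begin{table}[h]
\centering
\caption{Iterations that guarantee $\err_t\le10^{-3}$ on every $r$-admissible problem, with $r=\lceil10\sqrt N\rceil$ and $\delta=0.05$.}\label{tab:bounds}
\begin{tabular}{lrrrr}
\toprule
$N$&$10^4$&$10^5$&$10^6$&$10^7$\\\midrule
\RPC{}, from \cite[Thm.~1]{DEFTW}&34&34&34&34\\
\RPC{}, from \eqref{eq:rpc}&11&11&11&11\\
Greedy, from Theorem~\ref{thm:greedy}(a)&11&15&23&33\\
Mixed with $s=\lceil\sqrt N\rceil$, from Theorem~\ref{thm:mixed} and \eqref{eq:upper}&8&8&8&9\\
\bottomrule
\end{tabular}
\end{table}

\section{Theoretical results}\label{sec:theory}

We now prove the four theorems in order.

\subsection{Proof of Theorem~\ref{thm:cg}}

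The core of the proof is an extremal property of Chebyshev polynomials.

\begin{lemma}\label{lem:poly}
Let $0\le\xi_0<\dots<\xi_t$, and let $Q$ be the polynomial of degree $t$ with $Q(-\xi_j)=(-1)^j$. Then
\[
Q(x)\ge T_t\Bigl(1+\frac{t\,x}{\xi_1+\dots+\xi_t}\Bigr)\qquad\text{for all }x>0.
\]
\end{lemma}

\begin{proof}
We write $Q=T_t\circ\psi$ for a function $\psi$ that preserves the upper half-plane, and then we bound $\psi$ from below by a line.

For $\varphi\in(0,\pi)$, the polynomial $Q-\cos\varphi$ changes sign on each of the $t$ intervals $(-\xi_j,-\xi_{j-1})$, which accounts for all of its roots.
Since $Q(-\xi_0)=1$, its leading coefficient is positive.
Hence there is a number $b>0$ such that
\begin{equation}\label{eq:factor}
2\bigl(Q(z)-\cos\varphi\bigr)=(2b)^t\prod_{j=1}^t\bigl(z+x_j(\varphi)\bigr),\qquad\xi_{j-1}<x_j(\varphi)<\xi_j.
\end{equation}
The roots are simple, so they depend continuously on $\varphi$.
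The factorization also shows that $Q$ increases on $[-\xi_0,\infty)$, so $Q(x)>1$ for $x>0$.

On $\Omega=\mathbb C\setminus(-\infty,0]$, use the principal logarithm to define the analytic function
\[
h(z)=\log(2b)+\frac1{\pi t}\int_0^\pi\sum_{j=1}^t\Log\bigl(z+x_j(\varphi)\bigr)\,d\varphi.
\]
Its imaginary part is an average of arguments, so $0<\operatorname{Im}h(z)<\pi$ when $\operatorname{Im}z>0$.
The classical integral $\pi^{-1}\int_0^\pi\log(2w-2\cos\varphi)\,d\varphi=\arccosh w$, valid for $w\ge1$, shows that
\[
t\,h(x)=\arccosh Q(x)>0\qquad\text{for }x>0.
\]
By analytic continuation, $\cosh(t\,h)=Q$ on $\Omega$.

By \eqref{eq:factor}, the open set $Q(\Omega)$ misses $(-1,1)$, and so it misses $[-1,1]$.
Therefore $\operatorname{Re}h$ never vanishes on $\Omega$.
Since $\Omega$ is connected, $\operatorname{Re}h>0$ there.
Put $\psi=\cosh h$. Then $Q=T_t\circ\psi$, we have $\psi>1$ on $(0,\infty)$, and
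\[
\operatorname{Im}\psi=\sinh(\operatorname{Re}h)\,\sin(\operatorname{Im}h)>0\qquad\text{on the upper half-plane.}
\]

Next, set
\[
m=\frac1{\pi t}\int_0^\pi\sum_{j=1}^tx_j(\varphi)\,d\varphi,\qquad\text{so that}\quad0<m\le\frac{\xi_1+\dots+\xi_t}t.
\]
As $z\to\infty$ along the positive real or imaginary axis, $h(z)=\Log(2bz)+m/z+O(|z|^{-2})$. Thus
\begin{equation}\label{eq:infty}
\psi(z)=b(z+m)+O(1/|z|).
\end{equation}

We apply Nevanlinna's theorem \cite[\S V.4]{Bha97}.
A function $\psi$ that is analytic on $\Omega$, is real on $(0,\infty)$, and preserves the upper half-plane has the form
\[
\psi(z)=c_0+c_1z+\int_{(-\infty,0]}\Bigl(\frac1{u-z}-\frac u{1+u^2}\Bigr)\,d\sigma(u).
\]
Here $c_0$ is real, $c_1=\lim_{v\to\infty}\psi(\mathrm iv)/(\mathrm iv)$, and $\sigma$ is a positive measure that integrates $(1+u^2)^{-1}$.
By \eqref{eq:infty}, $c_1=b$.
Differentiation gives $\psi'(x)-b=\int(u-x)^{-2}\,d\sigma(u)\ge0$ for $x>0$.

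So $\psi(x)-bx$ is nondecreasing on $(0,\infty)$.
Its limit at zero is at least $1$, and its limit at infinity is $bm$.
It follows that $bm\ge1$ and
\[
\psi(x)\ge1+bx\ge1+x/m.
\]
Since $T_t$ increases on $[1,\infty)$, we obtain $Q(x)\ge T_t(1+x/m)$. The bound on $m$ completes the proof.
\end{proof}

If there are at most $t$ distinct eigenvalues, then $\err_t=0$.
Otherwise, let $p$ attain the minimum in \eqref{eq:minmax}, and let $1+\xi_0<\dots<1+\xi_t$ be eigenvalues at which it alternates.
The polynomial $Q(z)=p(1-z)/\err_t$ takes alternating values $\pm1$ at the points $-\xi_j$.
It therefore has degree $t$, and all its roots lie in $(-\xi_t,-\xi_0)$.
Because $Q(1)=1/\err_t>0$, the signs are $Q(-\xi_j)=(-1)^j$.

The numbers $\xi_1,\dots,\xi_t$ are distinct members of the list $(\theta_i)$, so their sum is at most $\theta_1+\dots+\theta_t\le\tau$.
Lemma~\ref{lem:poly} at $x=1$ gives $1/\err_t\ge T_t(1+t/\tau)$.

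For the converse, take $L=2\tau/(t+1)$, $P=I$, and $M=I+\diag(\zeta_0,\dots,\zeta_t,0,\dots,0)$.
Then apply \eqref{eq:nodes}--\eqref{eq:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:greedy}}\label{sec:greedyproof}

\begin{lemma}\label{lem:diag}
Let $d$ be the largest diagonal entry of the residual after $r$ greedy steps on an $r$-admissible problem.
Then $d\le(1+\e)\mu/r$.
Moreover, $d\le(1+o(1))\mu/r$ as $\tr A/\mu\to\infty$, uniformly in $N$, $r$, and the problem.
\end{lemma}

\begin{proof}
Assume $d>0$, and write $\rho=\rank_\mu(A)$ and $V=\tr A/\mu$.
Consider $K>\rho$ consecutive greedy steps that start from a residual $R_0$ and use the pivot set $G$.
Suppose $\tr R_0(G,G)\le W\mu$, and let $d'$ be the largest diagonal entry after these steps.

Diagonal entries never increase, so each of the $K$ pivot values is at least $d'$.
Their product is $\det R_0(G,G)$.
The largest $\rho$ eigenvalues of $R_0(G,G)$ sum to at most $W\mu$.
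By interlacing and $R_0\preceq A$, the other $K-\rho$ sum to at most $\mu$.
Applying the arithmetic--geometric mean inequality to each group gives
\begin{equation}\label{eq:det}
d'\le\frac\mu K\Bigl(\frac W\alpha\Bigr)^{\alpha}\Bigl(\frac1{1-\alpha}\Bigr)^{1-\alpha},\qquad\alpha=\rho/K.
\end{equation}
When $\rho=0$, this reads $d'\le\mu/K$ and proves the first claim.

If $\rho\ge1$, then $V>1$, and admissibility forces $r>\rho$.
Take $K=r$ and $W=V$.
Admissibility says that $V^\alpha\le\e^{1-\alpha}$, so the weighted arithmetic--geometric mean inequality yields
\[
\frac{rd}\mu\le\Bigl(\frac1\alpha\Bigr)^\alpha\Bigl(\frac\e{1-\alpha}\Bigr)^{1-\alpha}\le1+\e.
\]

For the second claim, fix $\eta\in(0,1)$ and let $V\to\infty$.
Then $r\ge\log V\to\infty$ and $\rho/r\le1/\log V\to0$.
Apply \eqref{eq:det} to the first $\lceil\eta r\rceil$ steps with $W=V$.
Since $V^\alpha\le\e^{1/\eta}$ and $\alpha^{-\alpha}(1-\alpha)^{-(1-\alpha)}\le2$, these steps reduce the diagonal to at most $W_\eta\mu/r$, where $W_\eta=2\e^{1/\eta}/\eta$.

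Now apply \eqref{eq:det} to the remaining steps with $W=W_\eta$.
Here $W$ is fixed and $\alpha\to0$, so $rd/\mu\le(1+o(1))/(1-\eta)$.
Finally, let $\eta\to0$.
\end{proof}

The residual has at most $N-r$ nonzero diagonal entries.
By \eqref{eq:theta} and Lemma~\ref{lem:diag}, Theorem~\ref{thm:cg} applies with $\tau=(1+\e)(N-r)/r$.
Together with \eqref{eq:count} and $(1+\e)^{1/3}<1.6$, this proves (a).

For (b), set $\mu=r$ and run the given rule on the identity matrix.
Choose a set $S$ of $r$ indices that contains its pivots.
For any psd matrix $B$ of size $N-r$ with unit diagonal, define
\begin{equation}\label{eq:decoy}
A(S,S)=I,\qquad A(S,S^c)=0,\qquad A(S^c,S^c)=B.
\end{equation}
This matrix agrees with the identity on the diagonal and on the columns in $S$, so the rule selects the same pivots.
Thus $P$ acts as $\mu I$ on $S^c$, and the eigenvalues of $B/r$ occur among the $\theta_i$.
Since the identity block has trace $\mu$,
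\begin{equation}\label{eq:decoyrank}
\rank_\mu(A)\le\rank B\qquad\text{and}\qquad\tr A/\mu=N/r.
\end{equation}

By the Schur--Horn theorem \cite[\S4.3]{HJ13}, any $n$ nonnegative numbers with sum $n$ are the eigenvalues of a psd matrix with unit diagonal.
Set $L=2(N-r)/((t+1)r)$.
By \eqref{eq:nodes}, we may give $B$ the eigenvalues $r\zeta_0,\dots,r\zeta_t$, padded with zeros.
Then $\rank B=t$, so the problem is admissible by \eqref{eq:decoyrank}.
The bound \eqref{eq:lower} proves (b).\qed

\subsection{Proof of Theorem~\ref{thm:mixed}}

\begin{lemma}\label{lem:uniform}
Suppose a psd residual has diagonal entries at most $d$, where $d>0$.
After $s$ uniform steps, $\|R\|\le(Nd/s)\log(\e s/\delta)$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Put $\ell=(Nd/s)\log(s/\delta)$ and $f(x)=\max\{x-\ell,0\}$. We track $\tr f(R)$.

If $R_{ii}>0$, pivoting on $i$ produces $R'=R^{1/2}\Pi R^{1/2}$, where $\Pi=I-uu^*$ and $u$ is the unit vector $R^{1/2}e_i/\sqrt{R_{ii}}$.
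This matrix has the same eigenvalues as $\Pi R\Pi$.
Let $v_1,\dots,v_{N-1}$ be an orthonormal basis of $u^\perp$ consisting of eigenvectors of $\Pi R\Pi$.
Since $f$ is convex and $f(0)=0$, Jensen's inequality gives
\[
\tr f(R')=\sum_jf(v_j^*Rv_j)\le\sum_jv_j^*f(R)v_j=\tr f(R)-\frac{(Rf(R))_{ii}}{R_{ii}}.
\]
Because $Rf(R)\succeq\ell f(R)$ and $R_{ii}\le d$, we deduce
\[
\tr f(R')\le\tr f(R)-(\ell/d)\,f(R)_{ii}.
\]
This also holds when $R_{ii}=0$, since $0\preceq f(R)\preceq R$.

Averaging over $i$ gives $\mathbb E[\tr f(R')\mid R]\le\e^{-\ell/(Nd)}\tr f(R)$.
Initially $\tr f(R)\le Nd$, so after $s$ steps $\mathbb E\tr f(R)\le\delta Nd/s$.
The event $\|R\|>\ell+Nd/s$ forces $\tr f(R)>Nd/s$.
By Markov's inequality, it has probability at most $\delta$.
\end{proof}

By \eqref{eq:theta}, the condition number is at most $1+\|R\|/\mu$.
The theorem follows from Lemma~\ref{lem:uniform} with $d=(1+\e)\mu/r$, as supplied by Lemma~\ref{lem:diag}.\qed

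\medskip
The proof tolerates additional pivots between the designated steps.
They cannot increase the diagonal or $\tr f(R)$, and the product of the greedy pivot values remains at most $\det A(G,G)$.
Hence Theorem~\ref{thm:mixed} also holds after $2(r+s)$ alternating greedy and uniform steps.

\subsection{Proof of Theorem~\ref{thm:worst}}

Write $V=\tr A/\mu$. By \eqref{eq:theta}, $\sum_i\theta_i\le V$ for any pivots.
Since $\err_t$ is nonincreasing in $t$, a lower bound $t_\star>t$ follows from admissible problems on which $\err_t>\varepsilon$ with probability tending to one.

\paragraph{Uniform pivots or no pivots}
If $V\le r^3/\log^4r$, then $o(r/\log r)$ iterations suffice by \eqref{eq:count}.
Otherwise, admissibility gives $\rank_\mu(A)\le r/\log V\le(1+o(1))\,r/(3\log r)$, and \eqref{eq:deflate} proves the upper bound.

For the lower bound, take
\[
t=\Bigl\lfloor\frac r{3\log r}\Bigr\rfloor,\qquad L=t^2\log r,\qquad\mu=1,\qquad A=\diag(\zeta_0,\dots,\zeta_t,0,\dots,0).
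\]
Here $\rank A=t$ and $V=o(r^3)$, so the problem is admissible for large $N$.
Uniform pivots avoid the first $t+1$ indices with probability at least $1-(t+1)r/N\to1$.
On that event, or with no pivots, \eqref{eq:lower} gives $\err_t\ge1/\cosh(2t/\sqrt L)\to1$.

To obtain a constant diagonal, use $t=\lfloor r/(5\log r)\rfloor$ instead.
Replace the leading block of size $t+1$ by one with the same eigenvalues and diagonal $L/2$.
Replace the remaining zero block by $L/2$ times an all-ones matrix.
Now $\rank A=t+1$ and $V=NL/2=O(r^4)$, so the problem is again admissible, and the same argument applies.
Dividing $A$ and $\mu$ by $L/2$ gives a unit diagonal.

\paragraph{Greedy pivots}
If $V\le N/r$, then $\sum_i\theta_i\le N/r$.
Otherwise $V\to\infty$, and Lemma~\ref{lem:diag} gives $\sum_i\theta_i\le(1+o(1))N/r$.
The upper bound follows from \eqref{eq:count}.

For the lower bound, fix $\eta\in(0,1)$ and take $t=\lfloor(1-\eta)(a^2N/(2r))^{1/3}\rfloor$.
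The conditions of Theorem~\ref{thm:greedy}(b) hold for large $N$, and
\[
t\arccosh\Bigl(1+\frac{(t+1)\,r}{N-r}\Bigr)\to(1-\eta)^{3/2}a<a.
\]
So $t_\star>t$ for every deterministic pivot rule. Let $\eta\to0$.

\paragraph{Mixed pivots}
Put $L_0=N\log r/r^2$, which tends to infinity.
If $V\le L_0$, then $\theta_1\le L_0$.
Otherwise $V\to\infty$, and Lemmas~\ref{lem:diag} and~\ref{lem:uniform} give $\theta_1\le(1+o(1))L_0$ with probability at least $1-\delta$.
By \eqref{eq:upper}, $(1+o(1))\,a\sqrt{L_0}/2$ iterations suffice.

For the lower bound, we hide many copies of each Chebyshev point so that the uniform pivots miss at least one copy.
Fix $\eta\in(0,1)$ and set
\[
n=\Bigl\lfloor(1-\eta)\frac{N\log r}r\Bigr\rfloor,\qquad L=\frac nr,\qquad t=\Bigl\lfloor(1-\eta)\frac{a\sqrt L}2\Bigr\rfloor,\qquad k=\lceil r^{1-\eta/2}\rceil.
\]
For $0\le j\le t$, the Schur--Horn theorem supplies an $n\times n$ psd matrix $B_j$ with unit diagonal and eigenvalues $r\zeta_j,\ r(L-\zeta_j),\ 0,\dots,0$.
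Let $B$ be the direct sum of $k$ copies of each $B_j$ and one all-ones block that brings the size to $N-r$.
This is possible because $(t+1)kn=o(N)$.

Define $A$ by \eqref{eq:decoy} with $S=\{1,\dots,r\}$ and $\mu=r$.
We have $\rank B\le2(t+1)k+1=o(r/\log r)$, so the problem is admissible for large $N$ by \eqref{eq:decoyrank}.
The greedy steps select $S$.

The uniform steps miss a given block of size $n$ with probability $q=(1-n/N)^r=r^{-(1-\eta)+o(1)}$.
They miss two given blocks with probability $(1-2n/N)^r\le q^2$.
The number of missed copies of $B_j$ therefore has mean $kq$ and variance at most $kq$.
By Chebyshev's inequality, it is zero with probability at most $1/(kq)=r^{-\eta/2+o(1)}$.

Since $t=O(\sqrt{\log r})$, a union bound shows that some copy of every $B_j$ is missed with probability tending to one.
On a missed block $P$ acts as $\mu I$, so every $\zeta_j$ occurs among the $\theta_i$.
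By \eqref{eq:lower},
\[
\err_t\ge1/\cosh(2t/\sqrt L)\ge1/\cosh((1-\eta)a)>\varepsilon.
\]
Finally, $t\sim(1-\eta)^{3/2}a\sqrt{L_0}/2$. Let $\eta\to0$.\qed

\section{Conclusions}

On the problems for which \RPC{} at rank $c\sqrt N$ is guaranteed a bounded iteration count, greedy and uniform pivoting fail to very different degrees.
Uniform pivoting can need order $\sqrt N/\log N$ iterations, while greedy pivoting needs at most order $N^{1/6}$.
For codes that already use greedy pivoting, we recommend appending order $\sqrt N$ uniform pivots, which lowers the worst case to order $\sqrt{\log N}$.

Two limitations suggest further work.
First, Theorems~\ref{thm:cg} and~\ref{thm:greedy} rely on superlinear convergence, which rounding errors can delay.
Full reorthogonalization adds only $O(Nt^2)$ operations, but we have not analyzed it in finite precision.
Theorem~\ref{thm:mixed} bounds the condition number and does not rely on this effect.
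Second, the hard right-hand side for the mixed rule depends on which blocks the sample misses.
It remains open whether the factor $\sqrt{\log N}$ persists when $y$ is fixed before the pivots are drawn.

\end{document}
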